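# Sharp limits on committor control of finite-time reactions in bistable overdamped systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Limmer proposed that a force along the gradient of the splitting probability generates the ensemble of trajectories that react in a time $t_f$, provided $t_f$ lies between the relaxation time $1/\mu_3$ and the reaction time $1/\mu_2$. We determine how accurate any force with this direction can be in the worst case. We treat reversible overdamped dynamics in any dimension, in a limit where two states share nearly all the population, the timescales separate, and the splitting probability approaches the rescaled slowest eigenfunction sufficiently fast. The answer depends only on $\theta=\ln(\mu_3/\mu_2)/(2\mu_3t_f)$. For $\theta<1$, the proposed force has worst-case total variation error $\theta$. Advancing its deadline by the mean transition path time lowers this to $(1-\sqrt{1-\theta})/(1+\sqrt{1-\theta})$. A planar two-channel model with reflecting walls shows that no choice of amplitude does better, even one that depends on the whole history. At $\theta=1$ there are systems in which the error of every such force tends to one.

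---

The committor, or splitting probability, determines an exact control force for transition paths whose duration is left free [1–3]. Recent work has bounded the effect of errors in the committor on that ensemble [4] and has built algorithms around the associated exit problem [5,6]. Path sampling, however, is usually posed at a fixed observation time. The exact force then involves a time-dependent committor, and approximations to it can degrade over long horizons [7].

Singh and Limmer connected the two problems by truncating an eigenfunction expansion at second order [8]. They obtained a force that points along the gradient of the ordinary committor, with an explicit time-dependent amplitude. They argued that it suffices once the observation time exceeds the relaxation time. From simulations, they also suggested that the truncation lowers the fraction of reactive trajectories without distorting those that do react. The same direction underlies their later theory of rate enhancement [9]. To our knowledge, neither the error of this force nor the least error attainable with its direction has been established.

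In this work we find the worst case of both, under an asymptotic form of the assumptions of Ref. [8]. We show that the force of Ref. [8] conditions a trajectory to *depart* before the deadline, whereas the target ensemble conditions it to *arrive*. The two differ by the duration of a transition path. Such durations are well understood in one dimension [10,11], and we bound them in every dimension by

$$t_*=\frac{1}{2\mu_3}\ln\frac{\mu_3}{\mu_2},\tag{1}$$

to leading order and with a sharp constant. Finally, a deadline favors fast reaction channels over slow ones. We construct a system in which no force along the committor gradient can reproduce that preference.

## I. THEORY

We set $k_{\rm B}T=1$ and scale constant frictions to one, so that a controlled trajectory obeys

$$dX_t=[-\nabla V(X_t)+\lambda_t]\,dt+\sqrt2\,dW_t .\tag{2}$$

The state space is bounded and connected, with periodic boundaries or reflecting walls. No estimate depends on its size or dimension. The states $A$ and $B$ are disjoint closed sets, $D$ is the region outside them, and $q$ is the probability of reaching $B$ before $A$ when $\lambda=0$. We take the potential and boundaries to be piecewise smooth, $\nabla V$ and $\nabla q$ to be bounded, and the spectrum to be discrete.

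Let $\pi$ be the Boltzmann distribution, with $p_A=\pi(A)$, $p_B=\pi(B)$ and $\eta=\pi(D)$. We write $\|f\|$ for the norm of $L^2(\pi)$, $\mathcal E(f,f')=\int\nabla f\cdot\nabla f'\,d\pi$, and $\mathcal E(f)=\mathcal E(f,f)$. With $\mathcal L=\nabla^2-\nabla V\cdot\nabla$, the eigenvalues of $-\mathcal L$ are $0<\mu_2\le\mu_3\le\cdots$. The normalized eigenfunction belonging to $\mu_2$ is $\psi_2$.

### A. Transition paths and bistability

A transition path runs from a last exit from $A$, its *departure*, to the next entry into $B$. We use the following standard facts [1,2,12]. They are instances of excursion theory [13] and are unaffected by reflecting walls.

Put $\nu=\mathcal E(q)$. There are probability measures $e_A$ on $\partial A$ and $e_B$ on $\partial B$ such that

$$\mathcal E(q,f)=\nu\,[e_B(f)-e_A(f)].\tag{3}$$

Let $\mathbb T$ be the law of Eq. (2) with $\lambda=2\nabla\ln q$, started from $e_A$ and stopped at $B$. In a stationary trajectory, the expected number of transition paths whose departure time $u$ and shape lie in a set $C$ is

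$$\nu\,(du\otimes\mathbb T)(C).\tag{4}$$

Brackets denote averages over $\mathbb T$. The duration $\tau$ of a transition path has mean

$$\langle\tau\rangle=\nu^{-1}\int q(1-q)\,d\pi .\tag{5}$$

Decompose $q=m+b\psi_2+g$, where $m$ and $b$ are constants and $g$ is orthogonal to $1$ and $\psi_2$. A **bistable family** is a sequence of systems and observation times $t_f$ for which

* **(H1)** $p_A+p_B\to1$, with $p_A$ and $p_B$ bounded away from zero;
* **(H2)** $\mu_3t_f\to\infty$ and $\mu_2t_f\to0$;
* **(H3)** $\mathcal E(g)/\mathcal E(q)=o(\mu_2t_f)$.

All limits refer to this sequence. Condition (H3) quantifies the identification of $q$ with a rescaled $\psi_2$ made in Ref. [8]. We show in App. A3 that it cannot be dropped.

Since $\nu=\mu_2b^2+\mathcal E(g)$ and $\|g\|^2\le\mathcal E(g)/\mu_3$, these conditions give $m=p_B+o(1)$, $b^2=p_Ap_B+o(1)$ and $\nu\sim\mu_2b^2$. In terms of the rate $k=\nu/p_A$,

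$$k\sim\mu_2m\sim\mu_2p_B,\qquad \|g\|=o(kt_f),\qquad t_f\,\mathcal E(g)=o(k^2t_f^2).\tag{6}$$

### B. Aligned forces and their worst-case error

Let $P$ be the law of the uncontrolled dynamics started from $\pi(\cdot\,|A)$, with expectation $E$. The reactive ensemble is $P^*=P(\cdot\,|X_{t_f}\in B)$. The **error** of a path law $Q$ is

$$\|Q-P^*\|_{\rm TV}=\sup_C|Q(C)-P^*(C)|,$$

where $C$ ranges over events determined by the trajectory on $[0,t_f]$. Controlled trajectories also start from $\pi(\cdot\,|A)$.

We call a force **aligned** if $\lambda_t=\alpha_t\nabla q(X_t)$, where $\alpha_t$ is any nonanticipating process for which Eq. (2) is defined. The amplitude may have either sign, depend on the whole history, and use full knowledge of the system. For a deadline $t_d\le t_f$, one aligned force is

$$\lambda_t=2\nabla\ln[q+c(t)],\qquad c(t)=p_B\big(e^{\mu_2(t_d-t)_+}-1\big)+c_0 .\tag{7}$$

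We denote its path law by $Q_{t_d}$. The constant $0<c_0=o(kt_f)$ removes the singularity at the deadline and may be arbitrarily small. Apart from $c_0$, the choice $t_d=t_f$ is the force of Ref. [8].

**Theorem 1.** *Fix $0<\theta<1$, consider bistable families with $\limsup t_*/t_f\le\theta$, and set*

$$\Delta(\theta)=\frac{1-\sqrt{1-\theta}}{1+\sqrt{1-\theta}} .$$

*(a) In every such family, $Q_{t_f}$ has error at most $\theta+o(1)$. At least a fraction $1-\theta-o(1)$ of its trajectories end in $B$, and the law of those trajectories has error $o(1)$.*

*(b) In every such family, the deadline $t_d=t_f-\langle\tau\rangle$ gives error at most $\Delta(\theta)+o(1)$.*

*(c) For each $\varepsilon>0$ there is such a family, in two dimensions, in which every aligned force has error at least $\Delta(\theta)-\varepsilon$.*

*(d) For each $\varepsilon>0$ there is such a family, in two dimensions, in which $Q_{t_f}$ has error at least $\theta-\varepsilon$. In this family, any aligned force followed by a rejection step that leaves error $o(1)$ has acceptance probability at most $1-\theta+\varepsilon+o(1)$.*

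*Moreover, there is a bistable family with $t_*/t_f\to1$ in which the error tends to one, uniformly over all aligned forces.*

Since $\theta/\Delta(\theta)=(1+\sqrt{1-\theta})^2$, changing the amplitude improves the worst-case error of Ref. [8] by a factor that approaches four and never exceeds it. By Eq. (5), the improvement needs only equilibrium averages of the committor. As a proposal for rejection sampling, the original force is already optimal in the worst case.

### C. Departure times and durations

The upper bounds follow from two results, proved in Apps. A1 and A2. Let $t_B$ be the first time in $B$, and let $\sigma$ be the last time in $A$ before $t_B$. Let $S=(t_f-\tau)_+$, the length of the interval of departure times from which a given transition path arrives on time.

**Theorem 2.** *In a bistable family, if $\liminf t_d/t_f>0$, then*

$$\|Q_{t_d}-P(\cdot\,|\,\sigma\le t_d)\|_{\rm TV}\to0 .\tag{8}$$

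*If also $t_d\ge\langle S\rangle-o(t_f)$, then the error of $Q_{t_d}$ and its unreactive fraction both equal*

$$\langle(t_d-S)_+\rangle/t_d+o(1).\tag{9}$$

**Theorem 3.** *For any single system, let $\omega>0$ be at most the lowest eigenvalue of $-\mathcal L$ on $D$ with absorption at $A\cup B$. Then for $0\le s\le\omega/2$,*

$$\langle e^{s\tau}\rangle\le(1-s/\omega)^{-\kappa},\qquad \kappa=4+\tfrac12\ln(1+\eta\omega/\nu).\tag{10}$$

*In a bistable family it follows that $\langle(\tau-t_*)_+\rangle=o(t_*)$.*

For $t_d=t_f$, Eq. (9) equals $\langle\min(\tau/t_f,1)\rangle+o(1)$, which is at most $\theta+o(1)$ by Theorem 3. The event $X_{t_f}\in B$ implies $\sigma\le t_f$ and has driven probability bounded away from zero. Conditioning both laws in Eq. (8) on it completes the proof of Theorem 1(a). For $\theta<1$, this confirms in total variation the suggestion of Ref. [8] that truncation costs only reactivity.

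For Theorem 1(b), take $t_f$ as the unit of time. Put $S'=\max(S,1-\theta)$ and $z=\langle S'\rangle$. Theorem 3 gives $\langle|S-S'|\rangle=o(1)$ and $t_d=\langle S\rangle+o(1)=z+o(1)$. The convex function $(z-S')_+$ lies below its chord on $[1-\theta,1]$, so

$$\frac{\langle(z-S')_+\rangle}{z}\le\frac{(z-1+\theta)(1-z)}{\theta z}\le\frac{(1-\sqrt{1-\theta})^2}{\theta}=\Delta(\theta).$$

The second inequality is an equality at $z=\sqrt{1-\theta}$. Equation (9) now gives the claim.

## II. ANALYTICAL ILLUSTRATION

The lower bounds use the fact that a position-dependent change of clock leaves the committor unchanged but alters the fixed-time ensemble. In the plane, a conformal map realizes such a change at constant friction. The same device is classical for transport in potential flows [14].

### A. A model with two channels

Fix $0<\delta<1/10$. In App. A3 we construct an injective holomorphic map $\phi$ on a neighborhood of $[-1,1]$, cut along that segment. The function $\rho=|\phi'|^2$ is continuous up to each side of the cut, is bounded away from zero, and satisfies

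$$\rho\le1,\qquad\rho(\pm1)=\delta^2,\qquad \ell_-\le\delta,\qquad \ell_+\ge2-\delta,\tag{11}$$

where $\ell_\pm=\int_{-1}^1\rho(x\pm i0)\,dx$.

Fix also $p\in(0,1)$ and a large length $a$, and put $w=a^{2/5}$. The family is indexed by $n\to\infty$. With $x_0=n+\sqrt n$ and $L=x_0+\frac12\ln n$, define the slit rectangle

$$\Sigma=\{x+iy:\ |x|<L,\ -(1-p)w<y<pw\}\setminus[-n,n].$$

The physical domain is $n\phi(\Sigma/n)$, with reflecting walls. Using $x$ and $y$ as coordinates on it, we set

$$V=-|x|,\qquad A=\{x\le-x_0\},\qquad B=\{x\ge x_0\}.$$

Two wells are thus joined by two channels of equal barrier height. The upper channel is long and gentle, and the lower one is short and steep.

In these coordinates, with $\rho$ evaluated at $(x+iy)/n$,

$$\mathcal L=\rho^{-1}\big[\partial_x^2+\partial_y^2+\operatorname{sgn}(x)\,\partial_x\big].\tag{12}$$

Hence $q$ depends on $x$ alone, with $q'(x)\propto e^{-|x|}$ in $D$. We call $\int dt/\rho$ the *flat time*. It is determined by the trajectory.

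We verify in App. A3 that $t_*\le(\ell+o(1))n$, where $\ell\to2$ as $\delta\to0$ at fixed $a$. We also show there that $t_f=\ell n/\theta$ defines a bistable family, and that with probability tending to one,

$$\tau=n(\ell_\pm+o(1))\tag{13}$$

in the upper and lower channels respectively. In particular, the constant $1/2$ in Eq. (1) cannot be lowered.

Below, $\simeq$ and $\lesssim$ allow additive errors that vanish when $n\to\infty$, then $\delta\to0$, and then $a\to\infty$.

### B. Selection of a channel

A controller could influence the channel taken by stalling the particle until $y$ is favorable. We therefore use a test that reads $y$ at a prescribed moment. Start a flat-time clock at the first visit to the line $x=-n-a$, and let $a'=a-a^{2/3}$. Define $F$ to be the event that

* this clock reaches $a'$ by time $t_f$;
* the particle stays in the window $-n-2a<x<-n$ until then;
* $y<0$ at that moment.

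**Aligned forces.** The function $y$ is harmonic in the physical plane, and its gradient is orthogonal to both $\nabla V$ and $\nabla q$. Within the window, therefore, $y$ is a reflected Brownian motion in flat time on an interval of length $w$, whatever the amplitude $\alpha_t$. If the particle leaves the window or $t_f$ is reached, continue this Brownian motion with independent noise.

The clock starts at a stopping time, and $a'/w^2\to\infty$. The continued motion at flat time $a'$ is thus asymptotically uniform, from any starting point. Since $F$ requires it to be negative,

$$Q(F)\lesssim1-p\tag{14}$$

uniformly over aligned forces. Only alignment inside the window was used.

**The reactive ensemble.** Under $\mathbb T$, the flat-time drift of $x$ is at least one everywhere and tends to one in the window (App. A3). Brownian fluctuations over flat time $a$ are of order $a^{1/2}\ll a^{2/3}$. With probability $\simeq1$, the particle therefore stays in the window until the clock reads $a'$, and never returns to $x=-n$ after it reads $a+a^{2/3}$.

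At $a'$ the coordinate $y$ is nearly uniform, so $|y|>a^{3/8}$ with probability $\simeq1$. During the next $2a^{2/3}$ units of flat time it moves only a distance of order $a^{1/3}$. Its sign at $a'$ thus predicts the channel. Up to probability $\simeq0$, a transition path passes the last two tests in $F$ exactly when it takes the lower channel, and it does so with probability $\simeq1-p$.

We must also exclude an earlier, failed excursion starting the clock. Apply Eq. (4) with $B$ replaced by $\{x\ge-n-a\}$, for which the transition frequency is $O(e^{-\sqrt n})$. The $P$-probability of reaching that line by $t_f$ then tends to zero. By Lemma 3 of App. A1, the probability that it is reached before a departure $\sigma\le t_f$ is $o(kt_f)$.

By Lemma 1 of App. A1, the transition path under $P^*$ has law $S\,d\mathbb T/\langle S\rangle$ up to $o(1)$. Equation (13) gives $S/t_f\simeq1$ in the lower channel and $S/t_f\simeq1-\theta$ in the upper one. Hence

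$$P^*(F)\simeq\frac{1-p}{1-p\theta}.\tag{15}$$

**Consequences.** Every aligned force has error at least $P^*(F)-Q(F)$. By Eqs. (14) and (15), this is asymptotically at least

$$\frac{p(1-p)\theta}{1-p\theta}.$$

At $p=1/(1+\sqrt{1-\theta})$ the expression equals $\Delta(\theta)$, which proves Theorem 1(c).

A rejection step with acceptance probability $Y$ produces a law $Q'\le Q/Y$. If $Q'$ has vanishing error, then $Y\le Q(F)/Q'(F)\lesssim1-p\theta$. By Eq. (9), the error of $Q_{t_f}$ is $\simeq p\theta$. Taking $p$ close to one proves Theorem 1(d).

Finally, let $\theta\uparrow1$ and $\varepsilon\downarrow0$ in (c), and take one sufficiently late member of each family. Each family has $p_A,p_B\to1/2$, so the resulting sequence is bistable. It has $\limsup t_*/t_f\le1$, and its errors tend uniformly to one. Part (a) excludes a subsequence on which $t_*/t_f$ has a limit below one. This completes the proof of Theorem 1.

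## III. CONCLUDING DISCUSSION

Under (H1)–(H3), the force of Singh and Limmer is asymptotically exact when $t_f\gg t_*$. The condition $t_f\gg1/\mu_3$ does not suffice, and in the worst case the missing logarithm cannot be recovered by any choice of amplitude.

For a particular family, Eq. (9) says more. The error of the original force measures the mean duration of transition paths, capped at $t_f$. With $t_d=\langle S\rangle$ comparable to $t_f$, the error is $\langle|S-\langle S\rangle|\rangle/2\langle S\rangle+o(1)$ and measures only the spread of the durations. In the two-channel model, removing this remainder requires a force tangent to the isocommittor surfaces.

The lower bounds are worst-case statements, and the model that attains them has hard walls and a cusped barrier. We have not obtained rates of convergence. Nor have we treated inertial dynamics, broken detailed balance, or approximate committors.

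## Appendix A1: Conditioning on the departure time

### 1. Counting transitions

**Lemma 1.** *(i) On $\{\sigma\le t_f\}$, the joint law under $P$ of $\sigma$ and the first transition path is dominated by $k\,du\otimes\mathbb T$, and the difference has mass $o(kt_f)$.*

*(ii) Outside an event of probability $o(kt_f)$, a trajectory with $t_B\le t_f$ avoids $A$ during $[t_B,t_f]$ and has $X_{t_f}\in B$.*

*Proof.* The law $P$ is at most $1/p_A$ times the stationary law, so domination follows from Eq. (4). Let $\mathcal B$ be the event that the first visit to $A\cup B$ at or after $t_f$ is to $B$. It implies $\sigma\le t_f$, and $P(\mathcal B)=E\,q(X_{t_f})$. Now

$$e^{t\mathcal L}q=m(1-e^{-\mu_2t})+e^{-\mu_2t}q+(e^{t\mathcal L}-e^{-\mu_2t})g .$$

Averaging over $A$ and using Eq. (6) gives $P(\mathcal B)\sim kt_f$. This proves (i). The expected number of departures in $[0,t_f]$ is at most $kt_f$, so two or more occur with probability $o(kt_f)$.

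Exchange $A$ and $B$ in (i). In a stationary trajectory, a departure from $B$ during $[0,t_f]$ has probability at most $\nu t_f$, and trajectories with $X_0\in B$ contribute $(1-o(1))\nu t_f$. Those with $X_0\notin B$ therefore contribute $o(\nu t_f)$. By time reversal, an arrival in $B$ during $[0,t_f]$ together with $X_{t_f}\notin B$ has probability $o(\nu t_f)$. Lastly, a trajectory that returns to $A$ after $t_B$ and still ends in $B$ makes two departures. ∎

### 2. The boundary clock

The Itô–Tanaka formula gives

$$dq(X_t)=\sqrt2\,\nabla q\cdot dW_t+dK_t-dK'_t,\tag{A1}$$

where $K$ and $K'$ are continuous increasing processes that start at zero and grow only on $\partial A$ and $\partial B$, respectively.

**Lemma 2.** *Under $P$, $\sup_{t\le t_f}|K_t-kt|/(kt_f)\to0$ in probability.*

*Proof.* Let $\chi=m+b\psi_2=q-g$, so that $\mathcal L\chi=\mu_2(m-\chi)$. Subtracting Itô's formula for $\chi$ from Eq. (A1),

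$$K_t-\mu_2mt=K'_t+g(X_t)-g(X_0)-\sqrt2\int_0^t\nabla g\cdot dW-\mu_2\int_0^t\chi(X_u)\,du .$$

The first term vanishes unless $t_B\le t_f$, which has probability at most $kt_f\to0$. The next three have second moments $O(\|g\|^2+t_f\mathcal E(g))=o(k^2t_f^2)$. For the last, $E|\chi(X_u)|\le P(\sigma\le u)+O(\|g\|)=o(1)$. This proves convergence at each fixed $t/t_f$, and the monotonicity of $K$ makes it uniform. ∎

The next lemma transfers typical properties of $P$ to the history preceding a rare departure. It uses Azéma's compensation formula for last exit times [15].

**Lemma 3.** *Let $t_1\le t_f$, and let $H_u\in\{0,1\}$ be predictable with $P(H_u=1\text{ for all }u\le t_1)\to1$. Then $P(\sigma\le t_1,\ H_\sigma=0)=o(kt_f)$.*

*Proof.* Given the history up to $t$, the probability that $\sigma\le t$ is $q(X_{t\wedge t_B})$. By Eq. (A1), this differs from $K_{t\wedge t_B}$ by a martingale. Therefore

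$$P(\sigma\le t_1,\ H_\sigma=1)=E\int_0^{t_1\wedge t_B}H_u\,dK_u ,$$

first for elementary predictable processes and then by the monotone class theorem. With probability tending to one the integral equals $K_{t_1}$. By Lemma 2, its expectation is at least $kt_1-o(kt_f)$. Subtract this from $P(\sigma\le t_1)\le kt_1$. ∎

### 3. Proof of Theorem 2

Write $h_t=q(X_t)+c(t)$. Girsanov's theorem and Itô's formula for $\ln h_t$ give

$$\frac{dQ_{t_d}}{dP}=\frac{h_{t_f}}{c(0)}\exp\left[-\int_0^{t_f}\frac{dK_t-dK'_t+\dot c\,dt}{h_t}\right]\ge\frac{q(X_{t_f})}{c(0)}\,e^{-J_{t_f}},\tag{A2}$$

where

$$J_u=\int_0^u\frac{dK_t+\dot c(t)\,1_A(X_t)\,dt}{c(t)} .$$

The inequality uses $dK'\ge0$, $\dot c\le0$, and $h=c$ on $A$.

Fix $0<\varepsilon<1$ and set $t_1=(1-\varepsilon)t_d$. On $[0,t_1]$ we have $\dot c=-(1+o(1))k$, and $1/c$ is monotone and $O(1/(kt_f))$. The expected time spent outside $A$ is at most $t_f(\eta/p_A+kt_f)=o(t_f)$. Lemma 2 and integration by parts then give $\sup_{u\le t_1}|J_u|\to0$ in probability.

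Let $\mathcal G$ be the event $\{\sigma\le t_1,\ J_\sigma\le\varepsilon\}$ with the exceptional event of Lemma 1(ii) removed. Lemmas 1 and 3 give $P(\mathcal G)\ge(1-\varepsilon-o(1))kt_d$. On $\mathcal G$ the trajectory avoids $A$ during $(\sigma,t_f]$, so $J_{t_f}=J_\sigma\le\varepsilon$. The event $\mathcal B$ also occurs. For any event $C$ determined by time $t_f$, the Markov property and Eq. (A2) yield

$$P(C\cap\mathcal G)\le E\big[q(X_{t_f});\,C,\ J_{t_f}\le\varepsilon\big]\le e^\varepsilon c(0)\,Q_{t_d}(C).$$

Since $c(0)\sim kt_d\sim P(\sigma\le t_d)$,

$$P(C\,|\,\sigma\le t_d)\le e^\varepsilon Q_{t_d}(C)+\varepsilon+o(1)$$

uniformly in $C$. Letting $\varepsilon\to0$ proves Eq. (8).

Now put $C_1=\{\sigma\le t_d\}$ and $C_2=\{X_{t_f}\in B\}$. By Lemma 1, up to $o(kt_f)$,

$$P(C_1)=kt_d,\qquad P(C_2)=k\langle S\rangle,\qquad P(C_1\cap C_2)=k\langle\min(S,t_d)\rangle .$$

The middle relation is the event-duration correction used in rate estimation [16]. With Eq. (8), these relations show that the unreactive fraction is given by Eq. (9). That fraction is a lower bound on the error. The matching upper bound follows from

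$$\|P(\cdot\,|C_1)-P(\cdot\,|C_2)\|_{\rm TV}\le1-\frac{P(C_1\cap C_2)}{\max[P(C_1),P(C_2)]}.\qquad∎$$

## Appendix A2: Duration of transition paths

### 1. A conserved current

Let $T$ be the hitting time of $A\cup B$. For $0\le s\le\omega/2$, define

$$u(x)=E_x[e^{sT};X_T\in B],\qquad v(x)=E_x[e^{sT};X_T\in A].$$

Both solve $(\mathcal L+s)f=0$ in $D$. With $\mathcal L_D$ the absorbing generator, $u+v=1+s(-\mathcal L_D-s)^{-1}1$, so

$$\int_D(u+v)^2d\pi\le\frac{\eta\,\omega^2}{(\omega-s)^2}.\tag{A3}$$

Put $N(s)=\nu\langle e^{s\tau}\rangle$. In a stationary reversible trajectory, the past and future are independent and identically distributed given the present. Applying Eq. (4) to the transition path that straddles time zero gives

$$\int_Duv\,d\pi=\nu\langle\tau e^{s\tau}\rangle=N'(s),\qquad \int_Du(1-q)\,d\pi=\nu\Big\langle\int_0^\tau e^{st}dt\Big\rangle .\tag{A4}$$

The current $\pi(v\nabla u-u\nabla v)$ is divergence free in $D$ and equals $\pi\nabla u$ on $\partial A$. Testing the equation for $u$ against $1-q$ shows that its flux out of $A$ is

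$$\mathcal E(u,q)+s\int_Du(1-q)\,d\pi=N(s),$$

by Eqs. (3) and (A4).

Discard components of $D$ that do not touch both states, since $uv=0$ there, and set $\xi=\ln(u/v)$. The current is $\pi uv\nabla\xi$, and $\xi$ runs from $-\infty$ at $A$ to $+\infty$ at $B$. For bounded $G$ of compact support, the divergence theorem applied to the antiderivative of $G$ gives

$$\int_DG(\xi)\,uv\,|\nabla\xi|^2d\pi=N(s)\int_{\mathbb R}G(\xi)\,d\xi .\tag{A5}$$

### 2. Proof of Theorem 3

Direct differentiation gives

$$-(\mathcal L+s)\sqrt{uv}=\tfrac14|\nabla\xi|^2\sqrt{uv}.$$

This identity, and its use with cutoffs in $\xi$, come from the theory of optimal Hardy weights [17].

Let $\zeta=1$ on $[-R,R]$, decreasing linearly to zero at $\pm(R+2)$. The function $f=\sqrt{uv}\,\zeta(\xi)$ vanishes near both states. Integration by parts and Eq. (A5) give

$$(\omega-s)\|f\|^2\le\mathcal E(f)-s\|f\|^2=N(s)\int_{\mathbb R}\Big(\zeta'^2+\frac{\zeta^2}4\Big)d\xi=N(s)\Big(\frac R2+\frac43\Big).$$

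Where $|\xi|>R$ we have $uv\le e^{-R}(u+v)^2$. Equations (A3) and (A4) therefore imply

$$N'(s)\le\frac{(R/2+4/3)N(s)}{\omega-s}+\frac{e^{-R}\eta\,\omega^2}{(\omega-s)^2}.$$

Choose $R=\ln(1+\eta\omega/\nu)$. Then $e^{-R}\eta\omega\le\nu\le N(s)$, and $\omega/(\omega-s)\le2$. Hence $N'/N\le\kappa/(\omega-s)$, which integrates to Eq. (10).

Now consider a bistable family. A function $f$ vanishing on $A\cup B$ has overlap at most $\sqrt\eta\,\|f\|$ with $1$. Its overlap with $\psi_2=(q-m-g)/b$ is at most $(\sqrt\eta+\|g\|)\|f\|/|b|$. Both are $o(\|f\|)$, so $\mathcal E(f)\ge(1-o(1))\mu_3\|f\|^2$, and we may take $\omega\sim\mu_3$. Then $\kappa\le(1+o(1))\,\omega t_*$ and $\omega t_*\to\infty$.

Given $\varepsilon>0$, choose $0<\beta\le1/2$ with $\beta(1+\varepsilon)>-\ln(1-\beta)$, and set $s=\beta\omega$. Since $x_+\le e^{sx}/s$,

$$\big\langle(\tau-(1+\varepsilon)t_*)_+\big\rangle\le\frac{e^{-\beta(1+\varepsilon)\omega t_*}(1-\beta)^{-\kappa}}{\beta\omega}=o(t_*).$$

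As $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix A3: Details of the two-channel model

### 1. The conformal map

On $[-1,1]$ let $\gamma_-(x)=\delta x$. Choose a simple regular $C^1$ arc $\gamma_+$ that

* equals $\delta[x+2i(1-x^2)^{3/2}]$ near $x=\pm1$;
* lies in the open upper half plane except at its ends;
* has speed less than one and length greater than $2-\delta/4$.

By the Cauchy–Schwarz inequality, $\int|\gamma_+'|^2dx>2-\delta/2$. The two arcs form a simple closed curve, and we can write

$$\gamma_\pm=\phi_0\pm i\,\phi_1\,(1-x^2)^{3/2}$$

with $\phi_0,\phi_1\in C^1[-1,1]$ and $\phi_0'(\pm1)=\phi_1(\pm1)=\delta$. Replace $\phi_0$ and $\phi_1$ by polynomials that are close in $C^1$ and keep these endpoint values. Define

$$\phi(z)=\phi_0(z)+\phi_1(z)(1-z^2)\sqrt{z^2-1},$$

using the branch with $\sqrt{z^2-1}\sim z$ at infinity. The boundary values of $\phi$ on the two sides of the cut approximate $\gamma_\pm$ in $C^1$. Its derivative is continuous up to both sides, with $\phi'(\pm1)=\delta$. Thus Eq. (11) holds, and $\phi'$ is bounded away from zero, on a thin neighborhood of the cut.

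The map is locally injective on each side because $\phi'\ne0$. Near an endpoint we must also compare two points $z$ and $z'$ on opposite sides, with $\operatorname{Im}(z-z')\ge0$, whose connecting segment meets the cut at $x$. Put $j=2(1-x^2)^{3/2}$. Both $\phi'$ and $\phi_1$ are within $\delta/2$ of $\delta$ there, so

$$\big|\phi(z)-\phi(z')-\delta(z-z'+ij)\big|\le\tfrac\delta2\,(|z-z'|+j).$$

Since $|z-z'+ij|\ge(|z-z'|+j)/\sqrt2$, the two images differ.

On the cut itself these local estimates are uniform over close approximations, so the boundary curve remains simple. A continuous, locally injective map that is injective on a compact set is injective on a neighborhood of that set. This gives the required neighborhood, and it contains $\Sigma/n$ for large $n$.

### 2. Spectrum and bistability

Constants here may depend on $p$, $a$ and $\delta$, but not on $n$. By conformal invariance,

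$$d\pi=Z^{-1}\rho\,e^{|x|-L}dx\,dy,\qquad \mathcal E(f)=Z^{-1}\int_\Sigma(f_x^2+f_y^2)\,e^{|x|-L}dx\,dy,$$

with $Z\to2w\delta^2$. Thus $p_A,p_B\to1/2$, which is (H1). The measures $e_A$ and $e_B$ are uniform in $y$, and

$$\nu=\frac{w\,e^{-L}}{Z\int_{-x_0}^{x_0}e^{-|x|}dx}=e^{-n+o(n)}.$$

To bound $\mu_3$, let $f$ have zero mean over $y$ on each end wall. Consider the left half, and put $r=x+L$ and $f_0(y)=f(-L,y)$. For a function with $h(0)=0$, integration by parts gives $\int_0^Lh^2e^{-r}dr\le2\int_0^Lhh'e^{-r}dr$, and hence

$$\int_0^Lh^2e^{-r}dr\le4\int_0^Lh'^2e^{-r}dr .$$

Apply this on horizontal lines and use $\rho\le1$. With all integrals restricted to the left half, $\|f-f_0\|\le2\,\mathcal E(f)^{1/2}$.

For large $n$ we have $\int_0^L\rho\,e^{-r}dr\le\delta$. The trace and Poincaré inequalities on the rectangle $0<r<1$ then give $\|f_0\|^2\le\delta C_w\mathcal E(f)$, where $C_w$ depends only on $w$. The right half is treated in the same way. We imposed two linear constraints on $f$, so the max–min principle gives

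$$\mu_3\ge\frac1{2\ell},\qquad \ell=\tfrac12\big(2+\sqrt{\delta C_w}\big)^2 .$$

On the rectangles of unit length just inside $A$ and $B$, the weight $e^{|x|-L}$ is at least $n^{-1/2}$. The trace inequality there gives

$$|e_B(g)-e_A(g)|^2\le C\sqrt n\,\big(\|g\|^2+\mathcal E(g)\big)\le C'\sqrt n\,\mathcal E(g).$$

By Eq. (3), $\mathcal E(g)=\mathcal E(q,g)=\nu[e_B(g)-e_A(g)]$. Therefore $\mathcal E(g)\le C'\sqrt n\,\nu^2$.

It follows that $b^2\to1/4$ and $\mu_2\sim4\nu$. With $t_f=\ell n/\theta$, conditions (H2) and (H3) hold. Since Eq. (1) decreases with $\mu_3$ for $\mu_3>e\mu_2$, we also have $t_*\le(\ell+o(1))n$.

### 3. Transit times

Under $\mathbb T$, the flat-time drift of $x$ is $\operatorname{sgn}(x)+2q'/q$. It equals $\coth[(x+x_0)/2]$ for $x<0$, and lies between $1$ and $1+4e^{-x}$ for $x>0$. It is thus always at least one, and is $1+o(1)$ at distances greater than $n^{1/4}$ from $-x_0$ and $0$.

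Comparison with Brownian motion of unit drift shows that the path crosses each of these two neighborhoods for good in flat time $o(n)$. The law of large numbers elsewhere gives $x(s)=-n+s+o(n)$, uniformly in the flat time $s$ and in probability.

Between its last visit to $x=-n$ and its first visit to $x=n$, the path stays in one channel. Because $w/n\to0$, the value of $\rho$ there approaches $\rho(x/n\pm i0)$ uniformly. Integrating $dt=\rho\,ds$ gives Eq. (13).

### 4. The role of (H3)

Take instead $L=x_0+2\ln n$ and $t_f=n^{3/2}$. The estimates above now give $\mathcal E(g)=O(n^2\nu^2)$ and still yield (H1), (H2) and $t_*=O(n)$, so $t_*/t_f\to0$. A trajectory starts in $\{x\le-L+\ln n\}$ with probability $1-O(1/n)$. The transition frequency from that set to $\partial A$ is $O(n^{-2})$.

By Eq. (4), the trajectory remains inside $A$ until $t_f$ with probability $1-O(n^{-1/2})$. Since $\nabla q=0$ there, the error of every aligned force tends to one.
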